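\documentclass[12pt]{extarticle}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}{Question}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Cryptographic Compression with Unknown Statistics:\\ Key Length versus Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much secret key is needed for entropically secure encryption of a Markov stream whose statistics are unknown to the users but known to the adversary. The alphabet and order are fixed, the transition probabilities are bounded away from zero, and there are $d$ free parameters. Suppose the stream is flushed, in separately visible packets, at times $t_1<\dots<t_N=n$. If the leakage $\eps$ is not exponentially small in $n$, the optimal key length is
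$$
2\log\frac1\eps+\frac d2\sum_{j=1}^N\log\min\{\rho_j,\eps^{-2}\},\qquad \rho_1=t_1,\quad \rho_j=t_j/t_{j-1},
$$
up to a relative error $O(1/\log(1/\eps))$. Thus one long message needs $(d+2)\log(1/\eps)+O(1)$ bits regardless of its length, while real-time transmission with small fixed leakage needs about $(d/2)\log n$. Our protocol also compresses to the entropy rate when $N$ and $\eps^{-2}$ are $o(n/\log^2n)$. Finally, an endless stream can be protected by a finite key if the receiver may lag behind the sender by a constant factor, and the least such factor is $\Theta(\eps^{-4})$.
\end{abstract}

\section{Introduction}

Well-compressed data looks nearly random, and nearly random data can be encrypted with very little key. Cooper and Fickes \cite{CF} built on this principle a one-pass protocol, ENCORE, which compresses and encrypts the output of a Markov chain, and they asked how few random bits it needs. Their analysis bounds the bias of the output bits and assumes that the distribution of the data is known exactly. Usually, however, the statistics have to be learned from the stream being sent. Here we determine what this learning costs in secret key, for the best possible protocol. The answer is governed by when the receiver needs the data.

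We use the {\em entropic security} of Russell and Wang \cite{RW} and Dodis and Smith \cite{DS}: the ciphertext improves an unbounded adversary's chance of guessing any function of the message by at most $\eps$. For one message with a known distribution, Ryabko \cite{Ry1} showed that $2\log(1/\eps)+O(1)$ key bits suffice. Li and El Gamal \cite{LE} proved a lower bound of this size for a stronger notion based on maximal correlation. For $n$ symbols of an unknown Markov chain with $d$ parameters, Ryabko \cite{Ry2,Ry3} adds to the key the worst-case redundancy of a universal code, which gives $(d/2)\log n+2\log(1/\eps)+O(1)$. This is the best bound we know of, and we know of no lower bound for entropic security of these sources that grows with $n$. (Delay constraints for ciphers with a positive key rate are studied in \cite{KM}.) Rissanen's theorem \cite{Ri} says that $(d/2)\log n$ bits of redundancy are unavoidable in compression, so one might expect the same for the key. We show that this is false for a single message and essentially true for a real-time stream.

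In Section \ref{Sec:Algorithm} we describe a protocol called REPRISE (REconciling PRIvacy and Statistical Estimation), and in Section \ref{Sec:Security} we analyze it. The sender publishes estimates of the statistics that are too noisy to reveal much about the message, and spends key only on the remaining uncertainty. Section \ref{Sec:Lower} shows that no protocol does substantially better, whatever its running time, ciphertext length, or use of private randomness. This gives our main result, Theorem \ref{Thm:Main}, which is the formula in the abstract. We also show there that a real-time cipher with $o(\log n)$ key bits fails outright: for some memoryless source, a nearly unbiased bit of the message can be guessed with probability tending to one. In Section \ref{Sec:Delay} we consider endless streams that are never flushed, and find the order of the delay at which a finite key becomes possible. Section \ref{Sec:Questions} lists open questions.

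The scope of the upper bounds deserves comment. They require transition probabilities bounded away from zero, which Ryabko's bounds do not. Our protocols protect the message from an adversary who knows the statistics, as in \cite[Definition 1]{Ry3}, but unlike the cipher of \cite{Ry3} they do not also conceal the statistics. We make no claims about running time or local decoding.

\section{The REPRISE Algorithm}\label{Sec:Algorithm}

Fix an alphabet $\Omega$ of size $m\ge2$, an order $r\ge0$, and $0<\gamma<1/m$. Let $\Theta$ be the set of tables of transition probabilities $\theta(a|s)\ge\gamma$, where $a\in\Omega$ and the {\em context} $s\in\Omega^r$ consists of the preceding $r$ symbols. Define $\Theta'$ likewise with $\gamma/2$ in place of $\gamma$. Omitting one letter for each context makes these convex bodies in $\mathbb{R}^d$, where $d=m^r(m-1)$. Let $P_\theta$ be the law of the chain $X=(X_1,X_2,\ldots)$ started from a fixed public context, let $H_\theta$ be its entropy rate, and write $X^t=(X_1,\ldots,X_t)$.

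We write $|\cdot|$ for the $\ell^1$ norm of a vector or the length of a string, and $\|P-Q\|$ for total variation distance. The law of $B$ under $P_\theta$ is $P_\theta^B$. Logarithms are binary, and $\log^+=\max\{\log,0\}$. Implied constants, and the small positive constants denoted by $c$, depend only on $m$, $r$ and $\gamma$.

\begin{definition}\label{Def:Protocol}
A schedule is a sequence of deadlines $0=t_0<t_1<\dots<t_N=n$. Frame $j$ consists of the $D_j=t_j-t_{j-1}$ symbols at positions in $(t_{j-1},t_j]$. A protocol has a uniform key $K\in\{0,1\}^k$ and private coins, independent of $X$ and of each other. At time $t_j$ the sender emits a finite string $C_j$, called a packet, computed from $X^{t_j}$, $K$ and the coins. The receiver must always recover $X^{t_j}$ from $K$ and $C^j=(C_1,\ldots,C_j)$. Neither party knows $\theta$. The protocol is $\eps$-secure if the full ciphertext $C=C^N$ satisfies
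$$
|\Cov_\theta(f(X),g(C))|\le\eps
$$
for every $\theta\in\Theta$ and all functions $f,g$ with values in $[-1,1]$.
\end{definition}

Up to a factor of $4$ in $\eps$, this is entropic security as stated in \cite{Ry3}. That definition asks that for each guess $A(C)$ there be a guess $\hat A$, independent of $X$, such that $|\Pr[A(C)=F(X)]-\Pr[\hat A=F(X)]|\le\eps$ for all functions $F$. If $\hat A$ is an independent copy of $A(C)$, this difference is the average of $\Cov(\sigma(F(X)),\sigma(A(C)))$ over random sign functions $\sigma$, so our condition implies that one. Conversely, apply that condition to a $\pm1$-valued guess $g$, first with a $\pm1$-valued $F=f$ and then with $F\equiv1$. This gives $|\Cov(f,g)|\le4\eps$.

Throughout, $0<\eps\le1/2$. Put $\rho_1=t_1$ and $\rho_j=t_j/t_{j-1}$ for $j\ge2$. Call frame $j$ {\em long} if $\rho_j>\eps^{-2}$, and define its {\em weight} to be $b_j=\log\min\{\rho_j,\eps^{-2}\}$. Let
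$$
\Phi=2\log\frac1\eps+\frac d2\sum_{j=1}^Nb_j,\qquad G=\frac{\Phi}{\log(1/\eps)},\qquad \lambda=\log\frac n\eps .
$$
Note that $G\ge2$, that there are at most $G$ long frames, and that $\Phi=O(\lambda)$. Let $\omega$ be the number of distinct values of $\lfloor\log t_j\rfloor$ for $j\ge1$. Choose one deadline for every second such value. Successive choices have ratio at least $2$, so the frames between them have total weight at least $1$. Hence $\omega=O(\Phi)$.

We use the following estimator $\hat\theta$ on a stretch of $t$ consecutive symbols. Let $\beta=\gamma^r/(4r+4)$. For each context $s$, let $\hat\theta(\cdot|s)$ be the empirical distribution of the first $\lceil\beta t\rceil$ symbols of the stretch that have context $s$. If some context occurs too rarely for this, set $\hat\theta=0$.

The algorithm has four steps.
\begin{enumerate}
\item {\em Hints.} Let $\mathcal I=\{\lfloor\log t_j\rfloor:t_j>\eps^{-2}\}$. For $i\in\mathcal I$, let $\hat\theta_i$ be the estimate from positions $(2^{i-1},2^i]$, and put
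$$
V_i=\lfloor2^{i/2}\hat\theta_i\rfloor\in\mathbb{Z}^d,\qquad W_i=V_i+Z_i .
$$
Here the $Z_i$ are independent, with law $\varphi(z)\propto e^{-\eps|z|}$ on $\mathbb{Z}^d$. If $t_j>\eps^{-2}$, the {\em hint} of frame $j$ is $W_i$ for $i=\lfloor\log t_j\rfloor$, and $\tilde\theta_j$ is a point of $\Theta$ nearest to $2^{-i/2}W_i$. Otherwise the frame has no hint, and $\tilde\theta_j$ is a fixed point of $\Theta$.

\item {\em Modeling.} Group the frames into {\em epochs}, starting a new epoch at frame $1$ and at each long frame. An epoch that starts with a long frame, with hint $W_i$, is given the probability density
$$
\pi(\theta')\propto\exp\left(-\tfrac\eps2\,|2^{i/2}\theta'-W_i|\right)\quad\text{on }\Theta'.
$$
If frame $1$ is not long, the first epoch is given the uniform density on $\Theta'$. Model each epoch by the mixture $\int P_{\theta'}\,\pi(\theta')\,d\theta'$, started from the context in which the epoch begins. Let $Q_j$ be the resulting conditional law of frame $j$ given the earlier frames. Let $Q_j^0$ be the uniform mixture over $\Theta'$ for frame $j$ alone, given its starting context, and put $\tilde Q_j=(1-\frac1{4N})Q_j+\frac1{4N}Q_j^0$.

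\item {\em Coding.} Put $\xi_j=\min\{1,\lambda/(\eps\sqrt{t_j})\}$ and, for a sufficiently large constant $A$,
$$
\ell_j=\left\lceil D_jH_{\tilde\theta_j}+A\left(\lambda\sqrt{D_j}+\xi_jD_j\right)\right\rceil .
$$
By a fixed rule, assign to the possible values $x$ of the frame disjoint sets of $\lfloor2^{\ell_j}\tilde Q_j(x)\rfloor$ binary strings of length $\ell_j$. If the actual frame has at least $4N$ strings, let $U_j$ be a uniformly random one. Otherwise the algorithm {\em fails}.

\item {\em Masking.} Let $\ell_{\max}=O(n\lambda)$ be an upper bound on $\sum_j\ell_j$. Let $\mathbb{F}$ be the smallest field of characteristic two with at least $2^k\ell_{\max}$ elements, and identify the keys with distinct elements of $\mathbb{F}$. Draw a uniform {\em nonce} $(y,z)\in\mathbb{F}^2$. Add $\Tr(Kyz^{i-1})$ modulo $2$ to the $i$-th bit of $U=U_1\cdots U_N$, where $\Tr$ is the trace to $\mathbb{F}_2$.
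\end{enumerate}
Packet $j$ contains the nonce (if $j=1$), the hint (if any), a failure flag, and the masked $U_j$, all in self-delimiting form. On failure, the current frame and all later frames are sent in the clear. The receiver can compute $\ell_j$ and $\tilde Q_j$ from the hints and the earlier frames, so decoding is always correct.

The noise in Step 1 is the Laplace mechanism of differential privacy \cite{DMNS}. Step 3 is homophonic coding \cite{Gu}. Step 4 is a short-key pad in the manner of \cite{RW,DS}, built from the powering construction of \cite{AGHP}. Combining such steps with a universal code is Ryabko's idea \cite{Ry2,Ry3}. The saving in key comes from the hints.

\section{Security of the REPRISE Algorithm}\label{Sec:Security}

We begin with four standard facts about the source.

\begin{lemma}\label{Lem:Source}
The following hold uniformly in $\theta\in\Theta$, $t\ge1$, $u\ge0$ and the initial context.
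\begin{enumerate}
\item[(a)] For $\theta'\in\Theta$, we have $\KL(P_\theta^{X^t}\|P_{\theta'}^{X^t})=O(t|\theta-\theta'|^2)$ and $\|P_\theta^{X^t}-P_{\theta'}^{X^t}\|=O(\sqrt t\,|\theta-\theta'|)$.
\item[(b)] The cube centered at $\theta$ with side $\gamma/(m\sqrt t)$ lies in $\Theta'$. For each word $x$ of length at most $t$, the average of $P_{\theta'}(x)$ over this cube is at least $P_\theta(x)/2$.
\item[(c)] One can generate $X^t$ from the initial context and an independent random array so that, except with probability $O(e^{-ct})$, $\hat\theta$ equals a function $\theta^*$ of the array alone. Both $\hat\theta$ and $\theta^*$ are within $u/\sqrt t$ of $\theta$ except with probability $O(e^{-cu^2})$.
\item[(d)] We have $\Pr[\,|\log(1/P_\theta(X^t))-tH_\theta|>u\sqrt t\,]=O(e^{-cu^2})$, and $H_\theta$ is Lipschitz on $\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use the chain rule, bound each term by the $\chi^2$ divergence, and apply Pinsker's inequality.

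For (b), a uniform point of the cube multiplies each transition probability by a factor $1+v$, where $\E v=0$ and $|v|\le1/(2\sqrt t)$. Since $\ln(1+v)\ge v-v^2$, the mean of $\ln(P_{\theta'}(x)/P_\theta(x))$ is at least $-1/4$. Now apply Jensen's inequality.

For (c), the array holds, for each context $s$, an i.i.d.\ sequence with law $\theta(\cdot|s)$. The chain reads the next unused entry of that sequence whenever its context is $s$. Let $\theta^*$ be the table of empirical distributions of the first $\lceil\beta t\rceil$ entries. Hoeffding's inequality gives its tail bound. Now cut the stretch into $\lfloor t/(r+1)\rfloor$ pieces of length $r+1$. Given the past, each begins with $s$ with probability at least $\gamma^r$. By a Chernoff bound, every context therefore occurs at least $\beta t$ times except with probability $O(e^{-ct})$, and then $\hat\theta=\theta^*$. Since $|\hat\theta-\theta|\le d$ always, the tail bound for $\hat\theta$ follows.

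For (d), let $T$ be the transition matrix on contexts and $\eta(s)$ the entropy of $\theta(\cdot|s)$. All entries of $T^r$ are at least $\gamma^r$, so $\psi=\sum_{i\ge0}(T^i\eta-H_\theta)$ is uniformly bounded, and $\eta-H_\theta=\psi-T\psi$. Hence $\log(1/P_\theta(X^t))-tH_\theta$ is within $O(1)$ of a mean-zero martingale with bounded increments, and Azuma's inequality applies. Finally, $H_\theta$ is smooth in a neighborhood of the compact convex set $\Theta$.
\end{proof}

For the rest of this section, fix $\theta\in\Theta$ and put $v_i=\lfloor2^{i/2}\theta\rfloor$. We regard $W=(W_i)_{i\in\mathcal I}$ as defined even when the algorithm fails.

\begin{lemma}\label{Lem:Fail}
The algorithm fails with probability $O(\eps/n)$.
\end{lemma}
\begin{proof}
By Lemma \ref{Lem:Source}(b) applied to $Q_j^0$, the probability that $\tilde Q_j$ gives to frame $j$ is at least $2^{-O(\lambda)}$ times its true conditional probability. By (d), it is therefore at least $2^{-D_jH_\theta-O(\lambda\sqrt{D_j})}$ except with probability $O(\eps/n^2)$. By (c) and the exponential tail of $\varphi$, we also have $|\tilde\theta_j-\theta|=O(\xi_j)$ except with probability $O(\eps/n^2)$. Outside these events the frame has at least $4N$ strings, since $H_\theta$ is Lipschitz and $A$ is large. Sum over $j$.
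\end{proof}

The {\em maximal correlation} of two random variables is the largest correlation coefficient between a function of one and a function of the other. Its square is at most the $\chi^2$ divergence of the joint law from the product of the marginals \cite[Lemma 2]{LE}. For independent pairs $(V_i,W_i)$, the maximal correlation of the two vectors is the largest of the maximal correlations of the pairs \cite{Wi}. This last fact keeps the leakage of the hints from accumulating.

\begin{lemma}\label{Lem:Hints}
If $|f|,|g|\le1$, then $|\Cov(f(X),g(W))|=O(\eps)$.
\end{lemma}
\begin{proof}
Generate the stretches $(2^{i-1},2^i]$ from independent arrays as in Lemma \ref{Lem:Source}(c). Put $V_i^*=\lfloor2^{i/2}\theta_i^*\rfloor$ and $W_i^*=V_i^*+Z_i$. Since $2^i>\eps^{-2}/2$ for $i\in\mathcal I$,
$$
\Pr[W\ne W^*]\le\sum_{i\in\mathcal I}O(e^{-c2^i})=O(\eps).
$$
The ratio $\varphi(w-V_i^*)/\varphi(w-v_i)$ lies between $e^{-\eps|V_i^*-v_i|}$ and $e^{\eps|V_i^*-v_i|}$. By (c), it has mean at least $c$ and variance $O(\eps^2)$. So the $\chi^2$ divergence for the pair $(V_i^*,W_i^*)$ is
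$$
\sum_w\frac{\Var\varphi(w-V_i^*)}{\E\varphi(w-V_i^*)}=O(\eps^2)\sum_w\varphi(w-v_i)=O(\eps^2).
$$
These pairs are independent, so $V^*$ and $W^*$ have maximal correlation $O(\eps)$. Finally, $X$ and $W^*$ are conditionally independent given $V^*$, so $\Cov(f(X),g(W^*))=\Cov(\E[f(X)|V^*],g(W^*))$.
\end{proof}

Let $Q(x|w)$ be the product of the probabilities that $Q_1,\ldots,Q_N$ give to the frames of $x\in\Omega^n$ when the hints are $w$. Let $\mathcal I_0\subseteq\mathcal I$ index the hints of the long frames. Distinct long frames have distinct indices, because $\eps^{-2}\ge4$.

\begin{lemma}\label{Lem:Regret}
For all $x$ and $w$,
$$
\frac{P_\theta(x)}{Q(x|w)}\le\Delta(w):=\eps^2\,2^{\Phi+O(G)}\prod_{i\in\mathcal I_0}e^{\eps|w_i-v_i|/2}.
$$
\end{lemma}
\begin{proof}
Consider an epoch that ends at time $t$ and whose frames have total weight $b$. Suppose it starts with a long frame $j$, with hint $w_i$. The normalizing integral of $\pi$ is at most its value over $\mathbb{R}^d$, namely $(4/(\eps2^{i/2}))^d$. On the cube of Lemma \ref{Lem:Source}(b) we have $|2^{i/2}\theta'-v_i|=O(1)$, since $t\ge2^i$. Integrating over this cube alone, the ratio of the true probability of the epoch to its model probability is at most
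$$
O(1)\left(\frac{t}{\eps^22^i}\right)^{d/2}e^{\eps|w_i-v_i|/2},\qquad\text{where}\quad\frac t{\eps^22^i}\le\frac{2t}{\eps^2t_j}=2^{b+1}.
$$
For a first epoch with uniform density, the ratio is $O(t^{d/2})$ and $t=2^b$. Multiply over the at most $G+1$ epochs.
\end{proof}

The next lemma is the Fourier argument of \cite{RW,DS}, stated for signed functions.

\begin{lemma}\label{Lem:Pad}
Let $\ell\le\ell_{\max}$, let $\nu:\{0,1\}^\ell\to\mathbb{R}$ have average $\bar\nu$, and let $\nu_{y,z}$ be the average over $K$ of the translate of $\nu$ by the mask. Then
$$
\E_{y,z}\sum_u|\nu_{y,z}(u)-\bar\nu|\le\Big(2^{\ell+1-k}\sum_u\nu(u)^2\Big)^{1/2}.
$$
\end{lemma}
\begin{proof}
Masking multiplies the Fourier coefficient at $a\ne0$ by $\E_K(-1)^{\Tr(Kya(z))}$, where $a(z)=\sum_ia_iz^{i-1}$. If $K'$ is an independent key, the mean square of this multiplier is
$$
\Pr[(K+K')a(z)=0]\le2^{-k}+\ell/|\mathbb{F}|\le2^{1-k}.
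$$
Apply Parseval's identity and the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{Thm:Upper}
For every schedule and every $0<\eps\le1/2$, REPRISE run with $c\eps$ in place of $\eps$ is $\eps$-secure with a key of $\Phi+O(G)$ bits. For every $\theta\in\Theta$, the expected length of the ciphertext is at most $nH_\theta+O(\mathcal R)$ and the expected number of random bits used is $O(\mathcal R)$, where
$$
\mathcal R=\sqrt n\left(\sqrt N+\frac1\eps\right)\log\frac n\eps .
$$
\end{theorem}
\begin{proof}
Replacing $\eps$ by $c\eps$ changes only the weights of long frames, so it changes $\Phi$ by $O(G)$. It therefore suffices to prove $O(\eps)$-security for the algorithm as written.

Fix $f,g$ with values in $[-1,1]$, and let $\mathcal S$ be the event that the algorithm does not fail. The hints $w$ determine the length $\ell=\sum_j\ell_j$. For $u\in\{0,1\}^\ell$, let
$$
\nu_w(u)=\E[f(X);\ \mathcal S,\ W=w,\ U=u],
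$$
and write $\varphi(w|x)=\Pr[W=w|X^n=x]$. Given $w$, each $u$ encodes at most one message $x$. A message that does not cause failure has at least
$$
\left(1-\tfrac1{4N}\right)^{2N}2^\ell Q(x|w)\ge2^{\ell-1}Q(x|w)
$$
equally likely encodings. By Lemma \ref{Lem:Regret},
\begin{equation}\label{eq:L2}
\sum_u\nu_w(u)^2\le\sum_x\frac{P_\theta(x)^2\varphi(w|x)^2}{2^{\ell-1}Q(x|w)}\le2^{1-\ell}\Delta(w)\,\E[\varphi(w|X^n)^2].
\end{equation}
We have $\varphi(w|X^n)\le\prod_i\varphi(w_i-v_i)e^{\eps|V_i-v_i|}$. By Lemma \ref{Lem:Source}(c), the mean of $e^{2\eps|V_i-v_i|}$ given $X^{2^{i-1}}$ is $1+O(\eps)$. Also $\eps|\mathcal I|\le\eps\omega=O(\eps\Phi)=O(G)$. Conditioning successively,
\begin{equation}\label{eq:Moment}
\E[\varphi(w|X^n)^2]\le2^{O(G)}\prod_{i\in\mathcal I}\varphi(w_i-v_i)^2.
\end{equation}

On $\mathcal S$, the ciphertext is determined by $W$, the nonce and the masked $U$. Let $\bar g(w)$ be the mean of $g$ when the hints are $w$ and the nonce and masked string are uniform and independent. The key and nonce are independent of everything in Steps 1--3. So Lemma \ref{Lem:Pad}, (\ref{eq:L2}) and (\ref{eq:Moment}) give
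\begin{align*}
\big|\E[f(X)g(C);\mathcal S]-\E[f(X)\bar g(W);\mathcal S]\big|
&\le\eps\,2^{(\Phi-k)/2+O(G)}\sum_w\prod_{i\in\mathcal I}\varphi(w_i-v_i)\prod_{i\in\mathcal I_0}e^{\eps|w_i-v_i|/4}\\
&\le\eps\,2^{(\Phi-k)/2+O(G)},
\end{align*}
because $\sum_z\varphi(z)e^{\eps|z|/4}=O(1)$ and $|\mathcal I_0|\le G$. This is at most $\eps$ for a suitable $k=\Phi+O(G)$. By Lemma \ref{Lem:Fail}, $\E[f(X)g(C)]=\E[f(X)\bar g(W)]+O(\eps)$. The same holds with $1$ in place of $f$, so
$$
\Cov(f(X),g(C))=\Cov(f(X),\bar g(W))+O(\eps),
$$
which is $O(\eps)$ by Lemma \ref{Lem:Hints}.

For the length, $\E|\tilde\theta_j-\theta|=O(\xi_j)$ gives $\E\ell_j\le D_jH_\theta+O(\lambda\sqrt{D_j}+\xi_jD_j)$. Now use $\sum_j\sqrt{D_j}\le\sqrt{nN}$ and $\sum_jD_j/\sqrt{t_j}\le2\sqrt n$. The nonce, hints and flags add $O(N\lambda)$ bits in expectation, and failure adds $O(1)$.

Each of the sender's $O(N)$ random choices can be read off from $(X^n,K,C)$. Their total entropy given $(X^n,K)$ is therefore
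$$
H(C|X^n,K)=H(C|K)-H(X^n)\le\E|C|-nH_\theta+O(\sqrt n)=O(\mathcal R),
$$
where we used Lemma \ref{Lem:Source}(d). A discrete law can be sampled with an expected number of fair bits at most its entropy plus $2$ \cite{KY}, and the last claim follows.
\end{proof}

\section{Optimality of the Key Length}\label{Sec:Lower}

Now consider an arbitrary protocol. Security says nothing directly about hiding $\theta$. Nevertheless, it forces the ciphertext to resolve $\theta$ about $1/\eps$ times less finely than the plaintext does.

\begin{lemma}\label{Lem:Blur}
There is a constant $c_0>0$ with the following property. If $B$ is a prefix of the ciphertext of an $\eps$-secure protocol and depends on $X$ only through $X^t$, then for all $\theta,\theta'\in\Theta$,
$$
\|P_\theta^B-P_{\theta'}^B\|\le\eps\left\lceil\sqrt t\,|\theta-\theta'|/c_0\right\rceil.
$$
\end{lemma}
\begin{proof}
By subdividing the segment from $\theta$ to $\theta'$, we may assume that $|\theta-\theta'|\le c_0/\sqrt t$. For small $c_0$, Lemma \ref{Lem:Source}(a) shows that $\mu(x)=\min\{P_\theta(x),P_{\theta'}(x)\}$ has total mass $a\ge1/2$ on $\Omega^t$. The function $f=\mu/P_\theta$ takes values in $[0,1]$. So for any set $E$,
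$$
\Big|\sum_x\mu(x)\Pr[B\in E|X^t=x]-aP_\theta^B(E)\Big|=|\Cov_\theta(f,1_{B\in E})|\le\eps/4 .
$$
The same holds for $\theta'$, with the same sum. Hence $|P_\theta^B(E)-P_{\theta'}^B(E)|\le\eps$.
\end{proof}

Let $\theta$ be random, uniform on a fixed axis-parallel cube in $\Theta$ of side at most $c_0$. Divide each side into $2^{\lceil(\log t)/2\rceil}$ equal parts, and let $R_t$ be the cell containing $\theta$. These partitions are nested, and $R_1$ is constant. By Lemma \ref{Lem:Source}(c), $R_t$ is at bounded expected grid distance from the cell nearest to $\hat\theta(X^t)$. A random vector in $\mathbb{Z}^d$ with bounded mean norm has bounded entropy, so
\begin{equation}\label{eq:Learn}
H(R_t|X^t)=O(1),\qquad I(\theta;X^t)\ge\frac d2\log t-O(1).
\end{equation}

\begin{lemma}\label{Lem:Local}
In an $\eps$-secure protocol, if $1\le t'\le t=t_j$, then
$$
I(\theta;C^j|R_{t'})\le\frac d2\log^+\frac{\eps^2t}{t'}+O(1).
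$$
\end{lemma}
\begin{proof}
The left side equals $I(R_t;C^j|R_{t'})+I(\theta;C^j|R_t)$. The second term is at most $I(\theta;X^t|R_t)$, which is $O(1)$ by Lemma \ref{Lem:Source}(a).

Given $R_{t'}$, the cell $R_t$ has $d$ independent coordinates, each uniform on $q\le2\sqrt{t/t'}$ values. Fix $R_{t'}$ and all coordinates but one, and let $p_1,\ldots,p_q$ be the laws of $C^j$ for the successive values of the remaining coordinate. Adjacent cells are translates by at most $c_0/\sqrt t$, so $\|p_{i+1}-p_i\|\le\eps$ by Lemma \ref{Lem:Blur}. The best probability of guessing this coordinate from $C^j$ is thus
$$
\frac1q\sum_y\max_ip_i(y)\le\frac1q\sum_y\Big(p_1(y)+\sum_{i<q}(p_{i+1}(y)-p_i(y))^+\Big)\le\frac{1+q\eps}q .
$$
So $C^j$ carries at most $\log(1+q\eps)$ bits about each coordinate, given the others. As the coordinates are independent, the chain rule gives $I(R_t;C^j|R_{t'})\le d\log(1+q\eps)$.
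\end{proof}

\begin{lemma}\label{Lem:List}
In an $\eps$-secure protocol with $\eps\ge(1-\gamma)^{n/2}$, we have $H(X^n|C)\ge2\log(1/(3\eps))$ under every $P_\theta$.
\end{lemma}
\begin{proof}
Write $P$ for the law of $X^n$ and $P_C$ for its conditional law given $C$. For any signs $\sigma(x)$, security gives $\E|\sum_x\sigma(x)(P_C(x)-P(x))|\le\eps$. Averaging over random signs, Khintchine's inequality gives $\E\|P_C-P\|_2\le\sqrt3\,\eps$ in the Euclidean norm. Also $\|P\|_2\le(1-\gamma)^{n/2}\le\eps$, so $\E\|P_C\|_2\le3\eps$. The entropy of $P_C$ is at least $-2\log\|P_C\|_2$, and Jensen's inequality finishes the proof.
\end{proof}

We can now prove the main result. The receiver learns $(d/2)\log n$ bits about $\theta$, and whatever part of this is missing from the ciphertext must come from the key. The ciphertext might instead disclose digits of $\theta$ some time after the receiver has learned them. But the key and the earlier packets already determine those digits, so disclosing them reveals just as much about the key.

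\begin{theorem}\label{Thm:Main}
For every schedule and every $\eps$ with $(1-\gamma)^{n/2}\le\eps\le1/2$, the least key length of an $\eps$-secure protocol is
$$
\left(1\pm O\left(\frac1{\log(1/\eps)}\right)\right)\left(2\log\frac1\eps+\frac d2\sum_{j=1}^N\log\min\{\rho_j,\eps^{-2}\}\right).
$$
\end{theorem}
\begin{proof}
By Theorem \ref{Thm:Upper}, it remains to show that $k\ge\Phi-O(G)$ for every $\eps$-secure protocol. Group consecutive frames greedily, starting a new group whenever adding the next frame would leave the product of the $\rho_j$ in the current group above $\eps^{-2}$. Each long frame is then a group by itself. Let the groups end at $\tau_1<\dots<\tau_M=n$, and put $\tau_0=1$. Group $i$ has total weight $\log\min\{\tau_i/\tau_{i-1},\eps^{-2}\}$. Two consecutive groups have total weight at least $2\log(1/\eps)$, so $M=O(G)$.

Let $B_i$ be the ciphertext through deadline $\tau_i$, with $B_0$ empty, and write $R=R_{\tau_{i-1}}$. Then $H(R|K,B_{i-1})=O(1)$. This is trivial for $i=1$. For $i>1$ it follows from (\ref{eq:Learn}), since $(K,B_{i-1})$ determines $X^{\tau_{i-1}}$. As $B_{i-1}$ is a function of $B_i$, Lemma \ref{Lem:Local} gives
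\begin{align*}
I(\theta;B_i|B_{i-1})&=I(R;B_i|B_{i-1})+I(\theta;B_i|B_{i-1},R)\\
&\le I(K;B_i|B_{i-1})+H(R|K,B_{i-1})+I(\theta;B_i|R)\\
&\le I(K;B_i|B_{i-1})+\frac d2\log^+\frac{\eps^2\tau_i}{\tau_{i-1}}+O(1).
\end{align*}
Summing over $i$,
\begin{equation}\label{eq:Late}
I(\theta;C)-I(K;C)\le\frac d2\sum_{i=1}^M\log^+\frac{\eps^2\tau_i}{\tau_{i-1}}+O(M).
\end{equation}
On the other hand, $(K,C)$ determines $X^n$, so
\begin{align*}
k=I(K;C)+H(K|C)&\ge I(K;C)+I(\theta;X^n|C)+H(X^n|C,\theta)\\
&\ge I(K;C)-I(\theta;C)+I(\theta;X^n)+H(X^n|C,\theta).
\end{align*}
Insert (\ref{eq:Late}), (\ref{eq:Learn}) and Lemma \ref{Lem:List}, and write $\log n=\sum_i\log(\tau_i/\tau_{i-1})$. Since $\log x-\log^+(\eps^2x)=\log\min\{x,\eps^{-2}\}$, we obtain $k\ge\Phi-O(M)$.
\end{proof}

\begin{cor}
For $\eps$ as in Theorem \ref{Thm:Main} and $N$ frames of $D$ symbols each, the least key length is
$$
\frac d2\log N+\frac d2\log\min\{D,\eps^{-2}\}+2\log\frac1\eps\ \pm\ O\left(1+\frac{\log N}{\log(1/\eps)}\right).
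$$
In particular, it is $(d+2)\log(1/\eps)\pm O(1)$ for one message of length $n\ge\eps^{-2}$.
\end{cor}

The lower bound of Theorem \ref{Thm:Main} is informative only for small $\eps$. We next show that even very weak secrecy requires a growing key. Memoryless sources suffice for this. Fix a letter $a$, and for $p\in J=[\gamma,1/m]$ let $P_p$ be the i.i.d.\ source that gives probability $p$ to $a$ and equal probabilities to the other letters. These sources lie in $\Theta$. Let $S_t$ be the number of occurrences of $a$ in $X^t$.

\begin{lemma}\label{Lem:Stall}
Consider any protocol with a $k$-bit key. Let $B_0,\ldots,B_M$, with $M\ge1$, be successively longer prefixes of the ciphertext, where $B_i$ depends on $X$ only through $X^{u_i}$. Let $0<h_1,\ldots,h_M\le|J|/2$. Then there are an index $i\ge1$, points $p$ and $p'=p+h_i$ of $J$, and a randomized map $\Gamma$ such that, under each of $P_p$ and $P_{p'}$, the laws of $(B_i,K)$ and $(B_i,\Gamma(B_i))$ are at distance at most
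$$
\zeta=O\left(\sqrt{k/M}+h_i\sqrt{u_{i-1}}\right).
$$
\end{lemma}
\begin{proof}
Let $I_i(p)=I(K;B_i|B_{i-1})$ under $P_p$, so that $\sum_iI_i(p)\le k$ for every $p$. For $p$ uniform on the lower half of $J$, the mean of $\sum_i(I_i(p)+I_i(p+h_i))$ is at most $3k$. Choose $i$ and $p$ with $I_i(p)+I_i(p')\le3k/M$.

Let $\Gamma$ sample a key from the conditional law of $K$ given $B_{i-1}$ under $P_p$. Under $P_p$, Pinsker's inequality bounds the distance by $O(\sqrt{k/M})$. The same bound would hold under $P_{p'}$ if $\Gamma$ used the conditional law under $P_{p'}$. The mean distance between these two conditional laws is at most twice the distance between the two laws of $(K,B_{i-1})$. That is $O(h_i\sqrt{u_{i-1}})$ by Lemma \ref{Lem:Source}(a).
\end{proof}

\begin{theorem}\label{Thm:Break}
For each $\delta>0$ there is $c_\delta>0$ such that every protocol with $k+1\le c_\delta\,\omega$ has the following weakness. For some $p\in J$, some deadline $t$ and some threshold $y$, the event $\{S_t>y\}$ has probability within $\delta$ of $1/2$ under $P_p$, and whether it occurs can be guessed from the ciphertext with probability at least $1-\delta$. For the real-time schedule $t_j=j$, this applies whenever $k+1\le c_\delta\log n$.
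\end{theorem}
\begin{proof}
Let $h>0$ be small and $\Lambda$ large. Choose positive deadlines $\tau_0<\dots<\tau_M$ with successive ratios at least $\Lambda$ and $M\ge\omega/(\lceil\log\Lambda\rceil+1)-1$. Apply Lemma \ref{Lem:Stall} to the corresponding prefixes, with $u_i=\tau_i$ and $h_i=h/\sqrt{\tau_i}$. Write $t=\tau_i\ge\Lambda$ and $B=B_i$, and note that $\zeta=O(\sqrt{k/M}+\Lambda^{-1/2})$.

Decoding $B$ with the key $\Gamma(B)$ reproduces the law of $X^t$ to within $\zeta$ under both sources. Therefore
$$
\|P_p^B-P_{p'}^B\|\ge\|P_p^{X^t}-P_{p'}^{X^t}\|-2\zeta .
$$
Let $\mathcal L=P_{p'}(X^t)/P_p(X^t)$. The last inequality says that some $g(B)\in\{\pm1\}$ satisfies $\E_p[(\mathcal L-1)g]\ge\E_p|\mathcal L-1|-4\zeta$. Let $f=1$ if $\mathcal L>1$ and $f=-1$ otherwise. Then $\E_p[|\mathcal L-1|;f\ne g]\le2\zeta$, so
$$
P_p[f\ne g]\le P_p[\,|\mathcal L-1|\le h^2\,]+2\zeta/h^2.
$$
Direct computation gives
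$$
\ln\mathcal L=(S_t-pt)\ln\frac{p'(1-p)}{p(1-p')}-O(h^2),
$$
where the error term is not random and the coefficient of $S_t-pt$ is positive and of order $h/\sqrt t$. Thus $\{f=1\}$ has the form $\{S_t>y\}$. By the Berry--Esseen theorem, both $|P_p[f=1]-1/2|$ and $P_p[|\mathcal L-1|\le h^2]$ are $O(h+\Lambda^{-1/2})$. Now choose $h$, then $\Lambda$, and then $c_\delta$.
\end{proof}

The redundancy $\sqrt n/\eps$ in Theorem \ref{Thm:Upper} is much larger than that of compression without secrecy. It too is necessary, up to the logarithmic factor, when $\eps$ is small and $n\ge\eps^{-2}$.

\begin{prop}
Let $\eps\le1/8$. If the ciphertexts of an $\eps$-secure protocol are written as a prefix-free set of binary strings, then, whatever the key length, some $\theta\in\Theta$ satisfies
$$
\E_\theta|C|\ge nH_\theta+c\min\{n,\sqrt n/\eps\}-O(\sqrt n).
$$
\end{prop}
\begin{proof}
Kraft's inequality, for each fixed key and coins, gives $\Pr[|C|<\log(1/P_\theta(X^n))-u]\le2^{-u}$. With Lemma \ref{Lem:Source}(d), this yields $\E_\theta(nH_\theta-|C|)^+=O(\sqrt n)$ for all $\theta$. Take $p=\gamma$ and $p'=p+h$, where $h$ is a small constant times $\min\{1,1/(\eps\sqrt n)\}$. Then $H_{p'}-H_p\ge ch$, and $\|P_p^C-P_{p'}^C\|\le1/4$ by Lemma \ref{Lem:Blur}. The event $|C|\ge nH_{p'}-O(\sqrt n)$ has probability at least $3/4$ under $P_{p'}$, hence at least $1/2$ under $P_p$. So $\E_p|C|-nH_p\ge cnh/2-O(\sqrt n)$.
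\end{proof}

\section{Delaying the Stream}\label{Sec:Delay}

By Theorem \ref{Thm:Break}, a finite key cannot protect a stream that is flushed infinitely often, however rarely. We now let the receiver stay permanently behind the sender.

\begin{definition}
An endless protocol emits at each time $t\ge1$ a possibly empty packet $C_t$, computed from $X^t$, the key and private coins. It has lag $L\in\mathbb{Z}^+$ if $X^t$ is determined by $K$ and $C^{Lt}$ for all $t$ beyond some fixed time. Security is as in Definition \ref{Def:Protocol}, for measurable functions of the infinite sequences $X$ and $C$.
\end{definition}

The proofs of Lemmas \ref{Lem:Blur}, \ref{Lem:List} and \ref{Lem:Stall} apply unchanged to endless protocols.

Our construction is a transposition cipher. Number the vertices of the infinite $q$-regular tree $1,2,\ldots$ in breadth-first order, and color its edges properly with $q$ colors. Let $\pi_\kappa(i)$ be the neighbor of $i$ along color $\kappa$. Then $\pi_\kappa$ is an involution of $\mathbb{Z}^+$, and $\pi_\kappa(i)\le(q-1)i+2\le2qi$. The next lemma is the known spectral gap of Bernoulli shifts over the tree (see \cite{KT,LN}). We include a proof.

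\begin{lemma}\label{Lem:Tree}
Let $E=(E_1,E_2,\ldots)$ be i.i.d., let $K$ be an independent uniform color, and let $Y_i=E_{\pi_K(i)}$. The maximal correlation of $E$ and $Y$ is at most $2/\sqrt q$.
\end{lemma}
\begin{proof}
Let $f,g$ have mean zero and variance one. Take their orthogonal (Hoeffding) decompositions $f=\sum_Sf_S$ and $g=\sum_Sg_S$ over finite nonempty sets $S$ of coordinates. Put $\tilde f(i)=(\sum_{S\ni i}\|f_S\|_2^2/|S|)^{1/2}$, and define $\tilde g$ likewise. These are unit vectors in $\ell^2(\mathbb{Z}^+)$. By orthogonality and Cauchy--Schwarz,
$$
\big|\E[f(E)g(Y)|K=\kappa]\big|\le\sum_i\sum_{S\ni i}\frac{\|f_{\pi_\kappa(S)}\|_2\|g_S\|_2}{|S|}\le\sum_i\tilde f(\pi_\kappa(i))\,\tilde g(i).
$$
Average over $\kappa$, and use the fact that the adjacency operator of the tree has norm $2\sqrt{q-1}$ \cite{Ke}.
\end{proof}

\begin{theorem}\label{Thm:Lag}
Let $0<\eps\le1/2$. There is an $\eps$-secure endless protocol with no private coins, a key of $\lceil2\log(1/\eps)\rceil+4$ bits, and lag $O(\eps^{-4})$. Conversely, every $\eps$-secure endless protocol with a finite key has lag at least $c\eps^{-4}$ and key length at least $2\log(1/\eps)-4$.
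\end{theorem}
\begin{proof}
Let $k=\lceil2\log(1/\eps)\rceil+4$ and $q=2^k$, and regard the key as a color. Cut $X$ each time its context returns to the initial context. By the strong Markov property, the resulting nonempty words $E_1,E_2,\ldots$ are i.i.d.\ under every $P_\theta$. Let $\mu=(r+1)\lceil2\gamma^{-r}\rceil$. As in Lemma \ref{Lem:Source}(c), the first $2qi$ words are complete by time $2q\mu i$ except with probability $O(e^{-ci})$. Choose $i_0$ so that these probabilities sum to at most $\eps/8$ over $i\ge i_0$.

Put $Y_i=E_{\pi_K(i)}$. The sender emits $Y_1,\ldots,Y_{i_0}$ at time $2q\mu i_0$, and $Y_i$ at time $2q\mu i$ for each $i>i_0$. If at one of these times the first $2qi$ words are not complete, the sender raises a flag, sends all the data so far in the clear, and continues in the clear. Outside this event, $C$ is a fixed function of $Y$. By Lemma \ref{Lem:Tree}, every covariance in Definition \ref{Def:Protocol} is at most $2/\sqrt q+4\cdot\eps/8\le\eps$. Moreover, $X^t$ lies within $E_1,\ldots,E_t$, which are among $Y_1,\ldots,Y_{2qt}$. So the protocol has lag $4q^2\mu=O(\eps^{-4})$.

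For the converse, $k\ge H(X^n|C)$ for every $n$, so Lemma \ref{Lem:List} gives the bound on the key. To bound the lag, let $A$ be a large constant. We may assume $\eps\le1/A\le1/4$, since otherwise $L\ge1$ suffices. Take $\tau_i=\tau_0\Lambda^i$ for $0\le i\le M$, and apply Lemma \ref{Lem:Stall} with
$$
B_i=C^{L\tau_i},\qquad u_i=L\tau_i,\qquad h_i=A\eps/\sqrt{\tau_i}.
$$
Since $k$ and $L$ are finite, we have $\zeta\le\eps$ when the integers $\tau_0$, $\Lambda$ and $M$ are large. Write $t=\tau_i$ and $B=B_i$, and let $f$ be the indicator of $\{S_t>pt\}$. By the Berry--Esseen theorem, for suitable $A$ and large $\tau_0$,
$$
\E_{p'}f-\E_pf\ge cA\eps-O(t^{-1/2})>16\eps .
$$

Let $g(B)$ be the mean value of $f$ on the text obtained by decoding $B$ with the random key $\Gamma(B)$. Under each of $P_p$ and $P_{p'}$, we have $\E|g(B)-\E[f|B]|\le\zeta$, while security gives $\E|\E[f|B]-\E f|\le\eps$. By Markov's inequality, $g(B)$ is within $8\eps$ of $\E f$ with probability at least $3/4$ under each source. The function $g$ is the same for both, and the two values of $\E f$ are more than $16\eps$ apart. Thus $g$ distinguishes the sources, and Lemma \ref{Lem:Blur} gives
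$$
\frac12\le\|P_p^B-P_{p'}^B\|\le\eps+O\big(\eps h_i\sqrt{Lt}\big)=\eps+O\big(\eps^2\sqrt L\big).
$$
Hence $L\ge c\eps^{-4}$.
\end{proof}

\section{Future Directions}\label{Sec:Questions}

For real-time transmission, Theorems \ref{Thm:Upper} and \ref{Thm:Break} show that the key length has order $\log n$ for each fixed $\eps\le1/2$. Theorem \ref{Thm:Main} identifies the coefficient only in the limit $\eps\to0$.

\begin{question}
For fixed $\eps$, does the optimal real-time key length divided by $\log n$ converge, and if so, to what?
\end{question}

One aim of ENCORE is to decode from a short window of the ciphertext. REPRISE does not achieve this, because its model depends on earlier frames.

\begin{question}
What is the optimal key length if each frame must be recoverable from the key and its own packet alone?
\end{question}

Our lower bounds apply to every class of sources containing $\Theta$. The upper bounds rely on every context occurring regularly, so that all the parameters can be estimated from any long stretch of data.

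\begin{question}
What replaces $\Phi$ when transition probabilities may approach zero, or for hidden Markov models?
\end{question}

Finally, our adversary sees where each packet begins and ends, and the proofs in Section \ref{Sec:Lower} use this.

\begin{question}
Does Theorem \ref{Thm:Main} remain true if the adversary sees only the concatenation of the packets?
\end{question}

\end{document}
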